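\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\tG}{\widetilde G}
\newcommand{\Fr}{\mathrm F}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating Maximally Monotone Operators:\\ Exact Nonexpansiveness at Polylogarithmic Cost}
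\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play algorithms solve a monotone inclusion when their denoiser is the resolvent of a maximally monotone operator (MMO), that is, when it is firmly nonexpansive. Neural networks (NNs) with this property are dense among resolvents. We ask how much larger than unconstrained NNs they have to be, for a given operator. Let $P$ be a fixed polynomial in the dimension $K$ and in $\log(1/\epsilon)$. We prove that, if an arbitrary ReLU NN of size $s$ approximates a resolvent on $[0,1]^K$ within $\epsilon^{3/2}/P$, then an NN of size $P(s+1)$, firmly nonexpansive on all of $\RR^K$, approximates it within $\epsilon$. The exponent $3/2$ is optimal among constructions with such an overhead that use the first NN as a black box. It follows that the MMOs with firmly nonexpansive NN models of polynomial description length are exactly those whose resolvents have polynomial-size circuits, and that stretched exponential approximation rates survive the constraint. The proof smooths the graph of the operator in coordinates adapted to it, which we compute from noisy values of the resolvent.
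\end{abstract}

\section{Introduction}

Many image recovery methods return a solution to
\begin{equation}\label{e:mon}
\text{find }x\in\RR^K\text{ such that }0\in\nabla h(x)+A(x),
\end{equation}
where $h$ is a smooth convex data fit term and $A$ is a maximally monotone operator (MMO). Splitting algorithms access $A$ through its resolvent $J_A=(\Id+A)^{-1}$. By Minty's theorem, resolvents are exactly the firmly nonexpansive maps, that is, the maps $(\Id+Q)/2$ with $Q\colon\RR^K\to\RR^K$ nonexpansive \cite{BC}. Pesquet, Repetti, Terris, and Wiaux \cite{PRTW} proposed to model $Q$ by a neural network (NN), which yields plug-and-play algorithms whose limits solve an inclusion of the form \eqref{e:mon}. They constrain only the input-output map of the NN and leave its layers free. They asked whether such NNs approximate every resolvent, and proved it for the subclass of stationary MMOs, building on the scalar theorem in \cite{ALG}.

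Density is now well understood. Bredies, Chirinos-Rodr\'iguez, and Naldi \cite{BCN} approximate nonexpansive maps by piecewise affine ones. Hong and Kratsios \cite{HK} obtain worst-case optimal rates for scalar NNs with a prescribed modulus of continuity. Goujon \cite{Gou} and Murari, Furuya, and Sch\"onlieb \cite{MFS} prove universality for NNs made of nonexpansive layers. In the worst case, however, the required size is exponential in $K$, which is the number of pixels. To justify the model in \cite{PRTW}, one needs a statement about each operator separately: if a resolvent has a small NN model, does it have a small firmly nonexpansive one?

A small approximation error says nothing about the Lipschitz constant, so the given NN has to be repaired. The closest earlier result known to us is due to Lange, Marcussen, and Vasilyan \cite[Section 7]{LMV}, who repair a scalar function by smoothing it, replacing the integral by a finite average, and rescaling. In our setting, this approach turns an error $\delta$ into an error $\epsilon$ of order $\delta^{1/2}$, and it averages a number of copies that is polynomial in $1/\epsilon$. Fast approximation rates are then lost. This matters in ill-conditioned problems, where errors in the resolvent can be amplified by the condition number.

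We give a repair that uses only $\poly(K,\log(1/\epsilon))$ copies and has error $\delta^{2/3}$, up to a factor of the same form (Theorem~\ref{t:main}). It applies to every MMO. We also prove that the exponent $2/3$ cannot be improved by any black-box method with this overhead (Theorem~\ref{t:sharp}).

The main difficulty is that $Q$ can be almost isometric in some directions, where hardly any error can be tolerated. We therefore view its graph as a subset of a pseudo-Euclidean space, as in \cite{AA,KM}, and smooth it in coordinates in which its Gaussian mean and mean slope vanish. This normalization is in the spirit of the conformal barycenter of Douady and Earle \cite{DE}. The smoothed map satisfies an analogue of the self-concordance inequality of Nesterov and Nemirovskii \cite{NN}. In its local norms, inverse polynomial accuracy is enough to preserve nonexpansiveness, and such accuracy can be reached by sampling.

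Section~\ref{s:2} states the results. Section~\ref{s:3} constructs the smoothing, and Section~\ref{s:4} turns it into an algorithm. Section~\ref{s:5} proves the lower bound, and Section~\ref{s:6} concludes. The conversion of the algorithm into an NN is given in Appendix~\ref{a:relu}.

\medskip\noindent\textbf{Notation}: We set $S=[0,1]^K$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_\Fr$, and the Jacobian by $\nabla$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only such constants. For positive definite matrices, $G'\asymp G$ means $cG\preceq G'\preceq CG$, and $G'=(1\pm t)G$ means $(1-t)G\preceq G'\preceq(1+t)G$. The vector $W$ is standard Gaussian in $\RR^K$, and $\|f\|_p=(\EE\|f(W)\|^p)^{1/p}$. Given $\epsilon\in\,]0,1/2]$, we set $n=K+\log_2(1/\epsilon)\ge2$, and $\poly$ denotes a quantity bounded by $n^C$.

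\section{Efficient neural network models for maximally monotone operators}\label{s:2}

\subsection{Efficient universal approximation theorem}

\begin{model}
An NN is a finite sequence of neurons, each of which applies $\max\{\cdot,0\}$ to an affine function of the input and of earlier neurons. Its output is affine in the input and the neurons. Its \emph{size} is the number of neurons plus the number of nonzero coefficients.
\end{model}

Sorting the pair $(t,0)$ produces $\max\{t,0\}$, and sorting $(t,t)$ transmits $t$. Such an NN can thus be written in the layered form of \cite{PRTW}, with an at most quadratic increase in size.

\begin{theorem}\label{t:main}
There exists an absolute constant $C_0$ with the following property. Let $K\ge1$, $\epsilon\in\,]0,1/2]$, and $P=(K+\log_2(1/\epsilon))^{C_0}$. Let $A$ be an MMO on $\RR^K$, and let $\widehat J$ be an NN of size $s$ such that
\[
(\forall x\in S)\quad\|\widehat J(x)-J_A(x)\|\le\epsilon^{3/2}/P.
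\]
Then there exists an NN $Q_\epsilon$ of size at most $P(s+1)$, nonexpansive on $\RR^K$, such that the MMO $A_\epsilon=2(\Id+Q_\epsilon)^{-1}-\Id$ satisfies
\[
(\forall x\in S)\quad\|J_{A_\epsilon}(x)-J_A(x)\|\le\epsilon.
\]
The same holds if $\widehat J$ is a Boolean circuit of size $s$ that has this accuracy on a dyadic grid of $S$ of mesh at most $\epsilon^{3/2}/P$. The coefficients of $Q_\epsilon$ can then be chosen rational, with at most $P(s+1)$ bits.
\end{theorem}

The proof is completed in Section~\ref{s:end}. We first characterize the operators that have small models. Below, the \emph{description length} of an NN with rational coefficients is the number of bits needed to write it down.

\begin{corollary}\label{c:char}
For every $K$, let $A_K$ be an MMO on $\RR^K$. Consider the approximation of $J_{A_K}$ on $[0,1]^K$ within $2^{-b}$, for all $K$ and $b$. The following are equivalent.
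\begin{enumerate}
\item It is achieved by Boolean circuits of size polynomial in $(K,b)$, acting on rounded inputs.
\item It is achieved by NNs of description length polynomial in $(K,b)$.
\item It is achieved by firmly nonexpansive NNs of description length polynomial in $(K,b)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} gives (i)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii) is clear. For (ii)$\Rightarrow$(i), an NN with rational coefficients can be evaluated in polynomial time at a rounded input, and $J_{A_K}$ is nonexpansive.
\end{proof}

\begin{corollary}\label{c:rates}
Fix an MMO $A$ on $\RR^K$. Let $e_s$ be the infimum of the uniform errors on $S$ in approximating $J_A$ by NNs of size at most $s$, and let $e_s^+$ be the infimum over the firmly nonexpansive ones. Let $a>0$.
\begin{enumerate}
\item If $s^ae_s$ is bounded, then $s^{2a/3}(\log s)^{-b}e_s^+$ is bounded as $s\to\infty$, for some $b>0$.
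\item If $\exp(s^a)e_s$ is bounded, then $\exp(s^b)e_s^+$ is bounded, for some $b>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Up to a factor independent of $\epsilon$, Theorem~\ref{t:main} reaches the error $\epsilon$ with size $P(P\epsilon^{-3/2})^{1/a}$ in case (i), and $P\log^{1/a}(P\epsilon^{-3/2})$ in case (ii). Inverting these bounds gives the result.
\end{proof}

\begin{example}
The proximity operators of the isotropic total variation and of the nuclear norm can be computed in time polynomial in $(K,b)$ by the ellipsoid method \cite{GLS}. They therefore satisfy Corollary~\ref{c:char}(iii).
\end{example}

\begin{example}
Let $A$ be a fixed MMO whose graph is semialgebraic over $\mathbb Q$. By quantifier elimination, the condition $(J_A(x))_i\ge t$ is decided by the signs of finitely many fixed polynomials. Bisection then evaluates $J_A$ in time polynomial in the number of bits. By Theorem~\ref{t:main}, $e_s^+\le\exp(-s^b)$ for some $b>0$ and all large $s$, although $J_A$ need not be smooth.
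\end{example}

\subsection{Optimality of the exponent}

Our construction uses $\widehat J$ only through its values. We formalize this as follows.

\begin{definition}
A \emph{$(\delta,\epsilon)$-repair scheme with $p$ queries} receives a random seed, a point $x\in S$, and access to a map $N\colon S\to\RR^K$. It evaluates $N$ at no more than $p$ adaptively chosen points and returns a vector $\widetilde Q(x)$. The same seed is used for all $x$. Whenever $Q\colon S\to\RR^K$ is nonexpansive and $\sup_S\|N-Q\|\le\delta$, we require that, with probability at least $3/4$, the map $\widetilde Q$ be nonexpansive and $\sup_S\|\widetilde Q-Q\|\le\epsilon$.
\end{definition}

\begin{theorem}\label{t:sharp}\leavevmode
\begin{enumerate}
\item With $P$ as in Theorem~\ref{t:main}, there exists an $(\epsilon^{3/2}/P,\epsilon)$-repair scheme with $P$ queries.
\item Let $K\ge2$, $\delta\in\,]0,1]$, and $p\ge1$. Every $(\delta,\epsilon)$-repair scheme with $p$ queries satisfies $\epsilon\ge c\,\delta^{2/3}/p$, whatever its computational cost.
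\end{enumerate}
\end{theorem}

\section{Smoothing in balanced frames}\label{s:3}

In this section, $Q\colon\RR^K\to\RR^K$ is $\kappa$-Lipschitzian, where $\kappa=1-\eta$ and $\eta\in\,]0,1]$.

\subsection{Frames}

Equip $\RR^K\times\RR^K$ with the form $[(y,q),(y',q')]=\scal y{y'}-\scal q{q'}$. A map is nonexpansive if and only if $[z-z',z-z']\ge0$ for all $z,z'$ in its graph. For a $K\times K$ matrix $D$ with $\|D\|<1$, set
\[
G_D=\Id-D^\top D,\qquad \tG_D=\Id-DD^\top,\qquad
U_D=\begin{bmatrix}G_D^{-1/2}&G_D^{-1/2}D^\top\\ \tG_D^{-1/2}D&\tG_D^{-1/2}\end{bmatrix}.
\]
We have $DG_D^{1/2}=\tG_D^{1/2}D$. The matrix $U_D$ preserves the form, and its inverse is $U_{-D}$. Every matrix $U$ preserving the form is uniquely written as $U_DO$, where $\gra D=U(\RR^K\times\{0\})$ and $O$ is block diagonal with two orthogonal blocks. We call such an $O$ a \emph{rotation}.

A \emph{frame} is an affine map $\Gamma\colon z\mapsto(y,q)+rUz$ with $r>0$ and $U=U_DO$. We call $(y,q)$ its center, $r$ its scale, and $D$ its slope. If $O=\Id$, then $\Gamma^{-1}(x,Q(x))=(\alpha(x),\beta(x))$, where
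\begin{equation}\label{e:ab}
\begin{aligned}
\alpha(x)&=r^{-1}G_D^{-1/2}\big(x-y-D^\top(Q(x)-q)\big),\\
\beta(x)&=r^{-1}\tG_D^{-1/2}\big(Q(x)-q-D(x-y)\big).
\end{aligned}
\end{equation}
Since $D^\top Q$ is a strict contraction, $\alpha$ is a bi-Lipschitz bijection. Hence, for every frame, $\Gamma^{-1}(\gra Q)$ is the graph of a map $Q_\Gamma\colon\RR^K\to\RR^K$. This map is nonexpansive because $U$ preserves the form.

\begin{definition}
The \emph{moments} of $\Gamma$ are $\Phi(\Gamma)=(\EE\,Q_\Gamma(W),\EE\,Q_\Gamma(W)W^\top)$. The frame is \emph{balanced} if $\Phi(\Gamma)=0$.
\end{definition}

We identify a pair $(\zeta,B)$ with the affine map $w\mapsto\zeta+Bw$, whose Gaussian $L^2$ norm is $|(\zeta,B)|=(\|\zeta\|^2+\|B\|_\Fr^2)^{1/2}$. Then $\Phi(\Gamma)=\Pi Q_\Gamma$, where $\Pi$ is the orthogonal projection onto affine maps. The second moment equals $\EE\nabla Q_\Gamma(W)$. Rotations do not change the norm of either moment.

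For $O=\Id$, a change of variables gives
\begin{equation}\label{e:area}
\Phi(\Gamma)=\int\big(\beta(x),\beta(x)\alpha(x)^\top\big)\,\varphi(\alpha(x))\det\nabla\alpha(x)\,dx,
\end{equation}
where $\varphi$ is the Gaussian density. Differentiation under the integral shows that $\Phi$ is smooth in $\Gamma$. It is jointly smooth in $(\Gamma,t)$ when $Q$ is replaced by $tQ$, $t\in[0,1]$.

\begin{lemma}\label{l:apriori}
If $\Gamma$ is balanced, then $\|D\|\le\kappa$ and $\|q-Q(y)\|\le r\sqrt K$.
\end{lemma}
\begin{proof}
Set $\psi(u,v)=\kappa^2\|u\|^2-\|v\|^2$ and fix $\xi\in\RR^K$. For almost every $w$, the vector $U(\xi,\nabla Q_\Gamma(w)\xi)$ is a limit of multiples of secants of $\gra Q$, so $\psi$ is nonnegative on it. The quadratic function $\zeta\mapsto\psi(U(\xi,\zeta))$ is concave, since $\psi(U(0,\zeta))\le-\|\zeta\|^2$. Jensen's inequality and $\EE\nabla Q_\Gamma(W)=0$ yield $\psi(U(\xi,0))\ge0$. Thus $\|D\|\le\kappa$.

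The random point $Z=\Gamma(W,Q_\Gamma(W))$ lies in $\gra Q$ and has mean $(y,q)$. With $z=(y,Q(y))$, we get
\[
0\le\EE[Z-z,Z-z]=-\|q-Q(y)\|^2+r^2\big(K-\|Q_\Gamma\|_2^2\big).\qedhere
\]
\end{proof}

\subsection{Variation of the moments}

Let $X=(\xi,\zeta,B,\sigma)\in\RR^K\times\RR^K\times\RR^{K\times K}\times\RR$, and let $e^{tX}$ be the flow of the affine vector field
\[
(w,v)\mapsto(\xi+B^\top v+\sigma w,\ \zeta+Bw+\sigma v).
\]
Then $\Gamma e^{tX}$ is a frame. Together with rotations, these curves give all tangent directions to the set of frames at $\Gamma$. We set
\[
|X|^2=\|\xi\|^2+\|\zeta\|^2+\|B\|_\Fr^2+K\sigma^2,\qquad
L_\Gamma X=\frac d{dt}\Phi(\Gamma e^{tX})\Big|_{t=0}.
\]

\begin{lemma}\label{l:der}
Assume that $|\Phi(\Gamma)|\le1$.
\begin{enumerate}
\item For all $X$ and $Y$, we have $|L_\Gamma X|\le C|X|$ and $\big|\frac d{dt}L_{\Gamma e^{tY}}X|_{t=0}\big|\le C|X||Y|$.
\item If $\sigma=0$, then $(\zeta^+,B^+)=L_\Gamma X+(\zeta,B)$ satisfies
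\begin{align*}
\|\zeta^+\|^2&\le\tfrac12\|B\|_\Fr^2+C|\Phi(\Gamma)||X|^2,\\
\|\zeta^+\|^2+\|B^+\|_\Fr^2&\le\|\xi\|^2+\tfrac12\|B\|_\Fr^2+C|\Phi(\Gamma)||X|^2.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:area} and dominated convergence, the moments of mollifications of $Q$ converge to $\Phi$, together with their derivatives. We may thus assume that $Q$ is smooth with bounded derivatives of positive order. We use three standard Gaussian inequalities for Lipschitzian vector fields $f$:
\begin{gather}
\|f-\Pi f\|_2^2\le\tfrac12\EE\|\nabla f\|_\Fr^2,\qquad
\|f\|_4\le C(\|f\|_2+\operatorname{Lip}f),\label{e:g1}\\
\EE\big(\scal fW-\operatorname{div}f\big)^2\le\|f\|_2^2+\EE\|\nabla f\|_\Fr^2.\label{e:g2}
\end{gather}
They follow from the Hermite expansion, concentration, and integration by parts, respectively.

Set $R=Q_\Gamma$, $X_1(w)=\xi+B^\top R(w)+\sigma w$, and $X_2(w)=\zeta+Bw+\sigma R(w)$. The graph of $Q_{\Gamma e^{tX}}$ is $e^{-tX}(\gra R)$. Its derivative at $t=0$ is therefore $\nabla R\,X_1-X_2$, and
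\begin{equation}\label{e:L}
L_\Gamma X=\Pi(\nabla R\,X_1-X_2).
\end{equation}
Let $R^\perp=R-\Pi R$. Since $\|\nabla R\|\le1$, \eqref{e:g1} gives
\begin{equation}\label{e:perp}
\|B^\top R^\perp\|_2^2\le\tfrac12\|B\|_\Fr^2,\qquad\|R^\perp\|_2^2\le K/2.
\end{equation}

(i): By \eqref{e:g1} and \eqref{e:perp}, $\|X_1\|_4$, $\|X_2\|_4$, and $\sup\|\nabla X_1\|_\Fr$ are at most $C|X|$. This proves the first bound. It also shows that the variation $\dot R=\nabla R\,Y_1-Y_2$ of $R$ along $Y$ satisfies $\|\dot R\|_4\le C|Y|$. Let $\ell$ be affine with $\|\ell\|_2=1$. The derivative of \eqref{e:L} along $Y$, tested against $\ell$, is
\[
\EE\scal{\nabla\dot R\,X_1}\ell+\EE\scal{\nabla R\,B^\top\dot R-\sigma\dot R}\ell.
\]
The second term is $O(|X||Y|)$. After integration by parts, the first one equals
\[
\EE\big\langle\dot R\mid(\scal{X_1}W-\operatorname{div}X_1)\,\ell-\nabla\ell\,X_1\big\rangle.
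\]
It is $O(|X||Y|)$ by H\"older's inequality and \eqref{e:g2}, since $\|\ell\|_4\le C$ and $\|\nabla\ell\|\le1$.

(ii): By \eqref{e:L},
\[
(\zeta^+,B^+)=\Pi\big(\nabla R\,(\xi+B^\top R^\perp)\big)+O(|\Phi(\Gamma)||X|).
\]
As $R^\perp$ has mean zero, the second inequality follows from \eqref{e:perp}. The mean of the leading term is $(\EE\nabla R)\xi+\EE(\nabla R\,B^\top R^\perp)$. Since $\|\EE\nabla R\|\le|\Phi(\Gamma)|$, the first inequality follows as well.
\end{proof}

Define $|(\zeta,B)|_*^2=\sqrt2\|\zeta\|^2+\|B\|_\Fr^2$. Multiply the first inequality in (ii) by $\sqrt2-1$ and add the second. If $\sigma=0$ and $\|\xi\|\le\|\zeta\|$, we obtain
\begin{equation}\label{e:contr}
|L_\Gamma X+(\zeta,B)|_*^2\le\big(2^{-1/2}+C|\Phi(\Gamma)|\big)\,|(\zeta,B)|_*^2.
\end{equation}
In particular,
\begin{equation}\label{e:inv}
\Phi(\Gamma)=0,\quad\sigma=0,\quad\|\xi\|\le\|\zeta\|\quad\Longrightarrow\quad|X|\le C|L_\Gamma X|.
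\end{equation}
We call $X$ \emph{vertical} if $\sigma=0$ and $U(\xi,\zeta)\in\{0\}\times\RR^K$. These are the directions in which $y$ and $r$ are stationary. For $U=U_D$, the latter condition reads $\xi=-D^\top\zeta$. In general, it determines $\xi$ from $\zeta$ and implies $\|\xi\|\le\|\zeta\|$.

\subsection{The smoothed operator}

\begin{proposition}\label{p:smooth}
Let $r>0$. For every $y\in\RR^K$, there is a balanced frame of scale $r$ with a center of the form $(y,F_r(y))$, and it is unique up to rotation. Let $D(y)$ be its slope. The map $F=F_r$ is smooth, $\|\nabla F\|<1$, and $G(y)=G_{\nabla F(y)}$ and $\tG(y)=\tG_{\nabla F(y)}$ satisfy the following.
\begin{enumerate}
\item $\|F(y)-Q(y)\|\le r\sqrt K$.
\item $G(y)\asymp G_{D(y)}$ and $\tG(y)\asymp\tG_{D(y)}$. In particular, both are $\succeq c\eta\Id$.
\item For every $v\in\RR^K$,
\[
\big\|\tG(y)^{-1/2}\,\partial_v\nabla F(y)\,G(y)^{-1/2}\big\|\le C\|G(y)^{1/2}v\|/r.
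\]
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $(y,r)$ and consider the equation $\Phi=0$ for $tQ$, $t\in[0,1]$, in the unknown $(q,D)$. Its solutions stay in a compact subset of $\{\|D\|<1\}$ by Lemma~\ref{l:apriori}. They are nondegenerate by \eqref{e:inv} applied to vertical directions. By the implicit function theorem, their number is finite and independent of $t$. For $t=0$, Lemma~\ref{l:apriori} gives $D=0$, and then $q=0$. This proves existence, uniqueness, and smoothness.

(i): This is Lemma~\ref{l:apriori}.

(ii): Fix $v$. Let $\Gamma(t)$ be a smooth curve of balanced frames of scale $r$, with centers $z(t)=(y+tv,F(y+tv))$ and $U(0)=U_{D(y)}$. The diagonal blocks of $U^{-1}\dot U$ are skew-symmetric. We make them vanish by multiplying $U(t)$ on the right by rotations that solve a linear differential equation. The velocity of the curve is then of the form $X(t)=(\xi,\zeta,B,0)$, where $\dot z=rU(\xi,\zeta)$, and $L_{\Gamma(t)}X(t)=0$. Lemma~\ref{l:der}(ii) gives $\|\zeta\|^2\le\frac12\|B\|_\Fr^2$ and $\|\zeta\|^2+\frac12\|B\|_\Fr^2\le\|\xi\|^2$. Hence
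\begin{equation}\label{e:speed}
\|\zeta\|^2\le\tfrac12\|\xi\|^2,\qquad\|B\|_\Fr^2\le2\|\xi\|^2.
\end{equation}
At $t=0$, the space $U^{-1}(\gra\nabla F(y))$ is thus the graph of a matrix $Z$ with $\|Z\|\le2^{-1/2}$. Writing $(v,\nabla F(y)v)=rU(\xi,Z\xi)$ and $D=D(y)$, we get
\begin{equation}\label{e:tan}
G_D^{1/2}v=r(\xi+D^\top Z\xi),\qquad\scal v{G(y)v}=r^2(\|\xi\|^2-\|Z\xi\|^2).
\end{equation}
The vectors orthogonal to $\gra\nabla F(y)$ for the form $[\cdot,\cdot]$ are $\nu=(\nabla F(y)^\top u,u)=U(Z^\top\omega,\omega)$, and
\begin{equation}\label{e:nor}
\tG_D^{1/2}u=\omega+DZ^\top\omega,\qquad\scal u{\tG(y)u}=\|\omega\|^2-\|Z^\top\omega\|^2.
\end{equation}
These identities, $\|Z\|\le2^{-1/2}$, and $\|D\|\le1-\eta$ prove (ii).

(iii): Differentiate $L_{\Gamma(t)}X(t)=0$ at $t=0$. By Lemma~\ref{l:der}(i) and \eqref{e:speed}, $|L_\Gamma\dot X|\le C\|\xi\|^2$. The construction in (ii), for another direction $v$, provides $X^\circ=(\dot\xi,Z\dot\xi,B^\circ,0)$ with $L_\Gamma X^\circ=0$. Applying \eqref{e:inv} to $\dot X-X^\circ$ yields $\|\dot\zeta-Z\dot\xi\|\le C\|\xi\|^2$. Consequently,
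\[
\ddot z=rU(\dot\xi+B^\top\zeta,\ \dot\zeta+B\xi)=rU(\dot\xi,Z\dot\xi)+rUe,\qquad\|e\|\le C\|\xi\|^2.
\]
We also have $\ddot z=(0,\partial_v^2F(y))$. Pairing with $\nu$ and using \eqref{e:tan}--\eqref{e:nor}, we obtain
\[
|\scal u{\partial_v^2F(y)}|\le Cr\|\xi\|^2\|\omega\|\le\frac Cr\scal v{G(y)v}\,\scal u{\tG(y)u}^{1/2}.
\]
Polarization in $v$ gives (iii).
\end{proof}

We measure inputs $v$, outputs $e$, and matrices $E$ in the local norms
\[
\|v\|_y=\frac{\|G(y)^{1/2}v\|}r,\qquad
\|e\|_y^*=\frac{\|\tG(y)^{-1/2}e\|}r,\qquad
\|E\|_y=\|\tG(y)^{-1/2}EG(y)^{-1/2}\|.
\]
The first assertion below explains why a moderate accuracy in these norms is sufficient.

\begin{corollary}\label{c:local}\leavevmode
\begin{enumerate}
\item If $\|M-\nabla F(y)\|_y\le\theta\le1/4$, then $\Id-M^\top M=(1\pm3\theta)G(y)$, and so $\|M\|\le1-c\eta$.
\item If $\rho=\|x-y\|_y\le c$, then $G(x)=(1\pm C\rho)G(y)$, $\tG(x)=(1\pm C\rho)\tG(y)$, and
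\[
\|\nabla F(x)-\nabla F(y)\|_y\le C\rho,\qquad
\|F(x)-F(y)-\nabla F(y)(x-y)\|_y^*\le C\rho^2.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Write $M_0=\nabla F(y)$ and $M=M_0+\tG^{1/2}EG^{1/2}$ with $\|E\|\le\theta$. The claim follows from
\begin{equation}\label{e:id}
\Id-M^\top M=G^{1/2}\big(\Id-M_0^\top E-E^\top M_0-E^\top\tG E\big)G^{1/2}.
\end{equation}
(ii): Set $\rho(t)=\|x-y\|_{y+t(x-y)}$. Along the segment, \eqref{e:id} and Proposition~\ref{p:smooth}(iii) give $\pm\dot G\preceq C\rho(t)G$. The same holds for $\tG$, by transposition. Thus $|\dot\rho|\le C\rho(t)^2$, and $\rho(t)\le2\rho$ on $[0,1]$. Integration gives the comparisons of $G$ and $\tG$. The remaining bounds follow by integrating Proposition~\ref{p:smooth}(iii).
\end{proof}

\section{Proposed algorithm}\label{s:4}

Let $\eta$ be a power of two in $[\epsilon/(16K),\epsilon/(8K)]$. Until Section~\ref{s:end}, $Q\colon\RR^K\to\RR^K$ is $(1-\eta)$-Lipschitzian, $\sup\|Q\|\le2K$, and an oracle returns its values within $\delta$, where
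\begin{equation}\label{e:theta0}
\theta_0:=\delta/\eta^{3/2}=n^{-C_1}.
\end{equation}
The absolute constant $C_1$ will be chosen last. We set $F=F_\eta$ and use the local norms at scale $\eta$.

All matrices that we invert, or whose square roots we take, have norms and inverse norms at most $2^\poly$. These operations, and exponentials of small matrices, can be carried out within $2^{-\poly}$ in polynomial time. We absorb such errors into the error terms below. Each oracle call counts as one step.

\subsection{Evaluation in a frame}

In a frame with $r\ge\eta$ and $G_D\succeq c\eta\Id$, formulas \eqref{e:ab} turn the oracle error $\delta$ into $C\theta_0$. This is the origin of the exponent $3/2$. To evaluate $Q_\Gamma=\beta\circ\alpha^{-1}$ without a further loss, we use an accuracy certificate in the sense of \cite{NOR}.

\begin{lemma}\label{l:eval}
Let $\Gamma$ be a frame with $U=U_D$, $G_D\succeq c\eta\Id$, and $r\ge\eta$. Assume that $y,q,r,D$, and $w$ have polynomial bit length. Then $Q_\Gamma(w)$ can be computed within $C\theta_0$ in polynomial time.
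\end{lemma}
\begin{proof}
By \eqref{e:ab}, $x_*=\alpha^{-1}(w)$ lies in a known cube $\mathcal C$ of side at most $2^\poly$. For $x\in\RR^K$, set
\[
a=\alpha(x)-w,\qquad b=\beta(x)-Q_\Gamma(w),\qquad d=G_D^{1/2}(x-x_*)/r.
\]
Then $d=a+D^\top b$ and $\|b\|\le\|a\|$. Expanding the squares gives
\begin{equation}\label{e:ad}
\|d\|^2\le2\scal ad,\qquad\|b+Da\|^2\le2\scal ad.
\end{equation}
One oracle call at $x_i$ provides approximations $\widehat a_i$ and $\widehat\beta_i$ of $a_i$ and $\beta(x_i)$ within $C\theta_0$.

Run the central-cut ellipsoid method \cite[Section 3.2]{GLS} in the doubled cube. At a center $x_i$ in this cube, keep the half-space $\scal{g_i}{x_i-x}\ge0$, where $g_i=G_D^{1/2}\widehat a_i/r$, and stop if $g_i=0$. At other centers, cut in the direction of a violated face. We have $\|g_i\|\le\Lambda$ for a known $\Lambda\le2^\poly$. After polynomially many steps, the ellipsoid is too small to contain a ball of radius $\theta_0^2/\Lambda$. In either case,
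\[
(\forall x\in\mathcal C)\quad\min_i\scal{g_i}{x_i-x}\le\theta_0^2.
\]
By linear programming duality, we can compute convex weights $\lambda_i$ such that $\sum_i\lambda_i\scal{g_i}{x_i-x}\le\theta_0^2$ on $\mathcal C$. Taking $x=x_*$ gives $\sum_i\lambda_i\scal{\widehat a_i}{d_i}\le\theta_0^2$. The first inequality in \eqref{e:ad} implies
\[
\scal{\widehat a_i}{d_i}\ge\scal{a_i}{d_i}-C\theta_0\|d_i\|\ge\tfrac12\scal{a_i}{d_i}-C\theta_0^2.
\]
Thus $\sum_i\lambda_i\scal{a_i}{d_i}\le C\theta_0^2$. By the second inequality in \eqref{e:ad}, the vector $\sum_i\lambda_i(\widehat\beta_i+D\widehat a_i)$ is within $C\theta_0$ of $Q_\Gamma(w)$.
\end{proof}

\subsection{Computation of local affine models}

\begin{lemma}\label{l:jet}
Let $\theta\le1/4$ be a prescribed inverse polynomial, and let $C_1$ be large enough. There is a randomized polynomial-time algorithm that associates with each $y\in[-1,2]^K$, after rounding, a rational affine map $a_y$ with slope $M_y$. With probability at least $7/8$, simultaneously for all $y$,
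\begin{equation}\label{e:jet}
\|a_y(y)-F(y)\|_y^*\le\theta,\qquad\|M_y-\nabla F(y)\|_y\le\theta.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Correction step.} Let $(\zeta,B)$ be within $\tau$ of $\Phi(\Gamma)$. Choose $\xi$ so that $X=(\xi,\zeta,B,0)$ is vertical, and set
\[
\Gamma^+=\Gamma\,e^{(\xi,\zeta,0,0)}\,e^{(0,0,B,0)}.
\]
This leaves $y$ and $r$ unchanged. Suppose that $|\Phi(\Gamma)|_*$ and $\tau$ are at most a small absolute constant $c_0$. Lemma~\ref{l:der}(i) gives $\Phi(\Gamma^+)=\Phi(\Gamma)+L_\Gamma X+O(|X|^2)$. Since $2^{-1/4}<0.85$, \eqref{e:contr} then yields
\begin{equation}\label{e:step}
|\Phi(\Gamma^+)|_*\le0.9\,|\Phi(\Gamma)|_*+C\tau.
\end{equation}

\emph{Nearly balanced frames.} Let $|\Phi(\Gamma)|_*\le c_0$. With $\tau=0$, the successive corrections decrease geometrically. They converge to a balanced frame $\Gamma_\infty$ such that the coefficients of $\Gamma^{-1}\Gamma_\infty-\Id$ are $O(|\Phi(\Gamma)|)$ in norm. By uniqueness, $\Gamma_\infty$ has center $(y,F_r(y))$. The diagonal blocks of $UU^\top$ are $2G_D^{-1}-\Id\asymp G_D^{-1}$ and $2\tG_D^{-1}-\Id\asymp\tG_D^{-1}$, and $UU^\top\asymp U_\infty U_\infty^\top$. Comparing these blocks, and then the centers, we get
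\begin{equation}\label{e:near}
G_D\asymp G_{D_\infty}\succeq\eta\Id,\qquad\tG_D\asymp\tG_{D_\infty},\qquad
\|\tG_D^{-1/2}(q-F_r(y))\|\le Cr|\Phi(\Gamma)|.
\end{equation}
Lemma~\ref{l:eval} thus applies to such frames for $\eta\le r\le\poly$, after removing the rotation and rounding the parameters. The entries of $(Q_\Gamma(W),Q_\Gamma(W)W^\top)$ have polynomially bounded variances. For any inverse polynomial $\tau$ and large enough $C_1$, medians of sample means therefore estimate $\Phi(\Gamma)$ within $\tau$ in polynomial time, with any prescribed failure probability $2^{-\poly}$.

\emph{Decreasing the scale.} Start with $q=0$, $D=0$, and $r=CK$. Then $|\Phi|\le2K/r$, so that $|\Phi|_*\le c_0/2$. By Lemma~\ref{l:der}(i), multiplying $r$ by a factor in $[1-c/\sqrt K,1]$ leaves $|\Phi|_*\le c_0$. For small $\tau$, a bounded number of steps \eqref{e:step} restores $|\Phi|_*\le c_0/2$. We reach $r=\eta$ in $O(n\sqrt K)$ rounds, and $O(\log(1/\tau))$ further steps give $|\Phi|\le C\tau$. By \eqref{e:near} and Proposition~\ref{p:smooth}(ii), the final center $(y,\widehat q(y))$ and slope $D$ satisfy
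\[
\|\widehat q(y)-F(y)\|_y^*\le C\tau,\qquad G_D\asymp G(y).
\]

\emph{The derivative.} Let $v_1,\dots,v_K$ be the columns of $\sqrt\tau\,\eta\,G_D^{-1/2}$. Repeat the computation at each $y+v_j$, and define $M$ by $Mv_j=\widehat q(y+v_j)-\widehat q(y)$. Corollary~\ref{c:local}(ii) gives $\|(M-\nabla F(y))v_j\|_y^*\le C\tau$. Hence $\|M-\nabla F(y)\|_y\le C\sqrt{K\tau}$. For $\tau=c\theta^2/K$, the map $x\mapsto\widehat q(y)+M(x-y)$ satisfies \eqref{e:jet} with $\theta/2$.

\emph{All points at once.} As in \cite{Adl}, use the same random bits at all points of a dyadic grid of mesh $2^{-\poly}$. The grid has $2^\poly$ points, so a union bound gives success at all of them with probability at least $7/8$. For any other $y$, use the affine map of a nearest grid point. If the grid is fine enough, Corollary~\ref{c:local}(ii) gives \eqref{e:jet}.
\end{proof}

\subsection{Gluing the models}

Fix random bits for which \eqref{e:jet} holds, and set $H_y=\Id-M_y^\top M_y$. By Corollary~\ref{c:local}(i), $H_y=(1\pm3\theta)G(y)$. All the matrices $H_y$ and $G(y)$ have their spectra in $[2^{-m},1]$, for some integer $m=O(n)$.

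We need a partition of unity adapted to $G$, although $G$ is only known through the discontinuous estimates $H_y$. We obtain it by rounding these matrices in a way that is usually insensitive to small relative errors.

Let $H$ be symmetric with spectrum in $[2^{-m},1]$. Let $\omega_0,\dots,\omega_{m-1}$ be symmetric matrices whose upper triangular entries are independent and uniform on a fine dyadic grid of $[0,1[$. Starting from $T_0=\Id$, define
\begin{equation}\label{e:label}
Y_j=T_j^{-\top}(H+2^{-j-1}\Id)T_j^{-1},\qquad k_j=\lfloor32KY_j+\omega_j\rfloor,\qquad T_{j+1}=V_jT_j.
\end{equation}
The floor is taken entrywise. The rational matrix $V_j$ is obtained from $k_j$ by a fixed rule, has entries with $O(\log(2K))$ bits, and satisfies $V_j^\top V_j=(1\pm\frac1{16})k_j/(32K)$. We call $\lambda=(k_0,\dots,k_{m-1})$ the \emph{label} of $H$. It determines $T_\lambda=T_m$. We say that $H$ is \emph{$\mu$-safe} if every number rounded in \eqref{e:label} is at distance at least $\mu$ from $\mathbb Z$.

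\begin{lemma}\label{l:label}
The recursion \eqref{e:label} is well defined and has the following properties.
\begin{enumerate}
\item $T_\lambda^\top T_\lambda\asymp H$.
\item If $H$ is $\mu$-safe and $H'=(1\pm\frac\mu{128K})H$, then $H'$ is $(\mu/2)$-safe and has the same label.
\item For $\mu=1/(16mK^2)$, any fixed $H$ is $\mu$-safe with probability at least $3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We claim that $\frac12T_j^\top T_j\preceq H+2^{-j}\Id\preceq2T_j^\top T_j$. This holds for $j=0$. If it holds for $j$, the spectrum of $Y_j$ lies in $[1/4,2]$. Since $\|k_j/(32K)-Y_j\|\le1/32$, we get $V_j^\top V_j=(1\pm\frac14)Y_j$, which proves the claim for $j+1$. Finally, $H+2^{-m}\Id\asymp H$.

(ii): As long as the labels agree, $\|Y_j'-Y_j\|\le\mu/(64K)$. The rounded numbers thus move by at most $\mu/2$.

(iii): The shift $\omega_j$ is independent of $Y_j$. Each of the at most $mK^2$ distinct numbers is within $\mu$ of $\mathbb Z$ with probability at most $4\mu$.
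\end{proof}

\begin{proposition}\label{p:glue}
Let $C_1$ in \eqref{e:theta0} be large enough. There is a randomized algorithm that, with probability at least $3/4$, defines a continuously differentiable map $f\colon S\to\RR^K$ such that
\[
\sup_S\|f-Q\|\le\epsilon/4,\qquad\sup_S\|\nabla f\|\le1-c\eta,\qquad\operatorname{Lip}(\nabla f)\le2^\poly.
\]
For every $x\in S$, $f(x)$ and $\nabla f(x)$ are determined by polynomially many oracle calls. They are computed in polynomial time if $x$ has polynomial bit length.
\end{proposition}
\begin{proof}
Let $\rho$ be a power of two within a factor $2$ of $n^{-C_2}$, where $C_2$ is a large absolute constant. Apply Lemma~\ref{l:jet} with $\theta=\rho^2$, and let $\mu$ be as in Lemma~\ref{l:label}(iii).

\emph{Cells.} A \emph{seed} consists of the shifts in \eqref{e:label} and of an independent vector $\omega$, uniform on a fine dyadic grid of $[0,1[^K$. For a label $\lambda$ and $k\in\mathbb Z^K$, consider the cell
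\[
\Big\{x\ \Big|\ t(x):=\frac{T_\lambda x}{\rho\eta}+\omega-k\in[0,1[^K\Big\}.
\]
We call it \emph{active} if its center $y$ lies in $[-1,2]^K$ and $H_y$ is $(\mu/2)$-safe with label $\lambda$.

Let $x\in S$ lie in an active cell. Then $\|x-y\|_y\le C\rho\sqrt K$ by Lemma~\ref{l:label}(i), so $H_x=(1\pm C\rho\sqrt K)H_y$ by Corollary~\ref{c:local}. For large $C_2$, Lemma~\ref{l:label}(ii) shows that $H_x$ has label $\lambda$. Thus, for each seed, $x$ lies in at most one active cell. To find it, we compute the label of $H_x$, then $k$, and then test the center. This requires two calls to Lemma~\ref{l:jet}.

\emph{Weights.} Let $\chi\colon\RR\to[0,1]$ be a continuously differentiable piecewise cubic function with rational coefficients. We take it to vanish outside $[0,1]$, to equal $1$ on $[\frac1{16K},1-\frac1{16K}]$, and to satisfy $|\chi'|\le CK$ and $|\chi''|\le CK^2$. On $S$, set $b(x)=\prod_i\chi(t_i(x))$ in active cells and $b(x)=0$ elsewhere.

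Fix $x\in S$, let $\lambda$ be the label of $G(x)$, and consider the cell with this label that contains $x$. With probability at least $3/8$, $G(x)$ is $\mu$-safe and $t(x)\in[\frac1{8K},1-\frac1{8K}]^K$. In this event, the center $y$ satisfies $\|y-x\|_x\le C\rho\sqrt K$. Since $\|v\|\le C\sqrt\eta\,\|v\|_x$, we have $y\in[-1,2]^K$. Moreover, $H_y=(1\pm C\rho\sqrt K)G(x)$. The cell is therefore active, and $b=1$ on the part of $S$ within distance $c\rho\eta/K$ of $x$.

Draw $p=\lceil CK\log(K/(\rho\eta))\rceil\le CC_2n^2$ independent seeds, with associated functions $b_1,\dots,b_p$. A union bound over a net of $S$ shows that $\sum_ib_i\ge1$ on $S$ with probability at least $7/8$. Assume that this holds. Let $a_i$ be equal, on each active cell of seed $i$, to the affine map $a_y$ of its center, and to zero elsewhere. Define
\[
w_i=\frac{b_i}{\sum_jb_j},\qquad f=\sum_{i=1}^pw_ia_i.
\]
The functions $b_i$ and $\nabla b_i$ vanish on the boundaries of the cells. The regularity and complexity assertions follow.

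\emph{The Jacobian.} Let $x\in S$. On an active cell of seed $i$ containing $x$, \eqref{e:jet} and Corollary~\ref{c:local}(ii) give
\[
\|a_i(x)-F(x)\|_x^*\le CK\rho^2,\qquad\|\nabla a_i-\nabla F(x)\|_x\le C\sqrt K\rho.
\]
We also have $|\partial_vb_i(x)|\le CK^{3/2}\|v\|_x/\rho$, and hence $\sum_i|\partial_vw_i(x)|\le CpK^{3/2}\|v\|_x/\rho$. Since $\sum_iw_i=1$,
\[
\nabla f-\nabla F=\sum_iw_i(\nabla a_i-\nabla F)+\sum_i(a_i-F)\nabla w_i.
\]
It follows that $\|\nabla f(x)-\nabla F(x)\|_x\le CpK^{5/2}\rho$, which is at most $1/4$ for large $C_2$. Corollary~\ref{c:local}(i) yields $\|\nabla f(x)\|\le1-c\eta$. Finally, $\|e\|\le\eta\|e\|_x^*$ for every $e$, so $\|f-F\|\le\eta$. Thus $\|f-Q\|\le\eta+\eta\sqrt K\le\epsilon/4$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Theorem~\ref{t:sharp}(i)}\label{s:end}

Let $Q_0\colon S\to\RR^K$ be nonexpansive, and let $N$ be within $2\epsilon^{3/2}/P$ of it. For Theorem~\ref{t:main}, we take $Q_0=2J_A-\Id$ and $N=2\widehat J-\Id$. Set $q_0=N(0)$ and
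\[
Q=(1-\eta)(Q_0\circ\proj_S-q_0).
\]
Then $Q$ is $(1-\eta)$-Lipschitzian, $\sup\|Q\|\le2K$, and $\|Q+q_0-Q_0\|\le\epsilon/4$ on $S$. We obtain an oracle for $Q$ by projecting the query onto $S$, rounding it to a dyadic grid, evaluating $N-q_0$, rounding the result, and multiplying by $1-\eta$. For large $C_0$, this oracle has the accuracy required in \eqref{e:theta0}. With $f$ as in Proposition~\ref{p:glue}, the map $f+q_0$ is nonexpansive and within $\epsilon/2$ of $Q_0$. This proves Theorem~\ref{t:sharp}(i).

Now fix successful random bits. The computation of $f$ and $\nabla f$ becomes a Boolean circuit of polynomial size with oracle gates. On Boolean inputs, its ordinary gates are simulated by $1-u$ and $\max\{u+u'-1,0\}$. An oracle gate is simulated by a linear map from bits to coordinates, a copy of $\widehat J$, and successive comparisons that extract the bits of the result. Only finitely many values are ever compared, so each comparison is computed exactly by a sufficiently steep ramp. We obtain an NN of size $(s+1)\poly$ acting on bit strings. If $\widehat J$ is a circuit, we simulate it directly instead.

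Lemma~\ref{l:relu}, with $\gamma=\min\{c\eta,\epsilon/2\}$, provides a nonexpansive NN $\widetilde f$ of size $(s+1)\poly$ within $\epsilon/2$ of $f$ on $S$. Then $Q_\epsilon=\widetilde f+q_0$ has the required properties, after enlarging $C_0$. \qed

\section{Lower bound for repair schemes}\label{s:5}

The hard instances are curves of unit speed with rare small bumps. A scheme that cannot locate the bumps has to slow down in many places where there are none.

\begin{proof}[Proof of Theorem~\ref{t:sharp}(ii)]
The map $N=0$ is within $\delta$ of two constant maps that are $2\delta$ apart, so $\epsilon\ge\delta$. Set $\ell=\delta^{1/3}$. If $40p\ell>1$, this already gives the result. Assume that $40p\ell\le1$.

In $[0,1]$, place $m=\lfloor1/(40p\ell)\rfloor$ consecutive blocks starting at $0$, each made of $40p$ cells of length $\ell$. Mark one cell in each block, uniformly and independently. On a marked cell, let $Q_2$ be $\ell$ times the distance to its endpoints, and let $Q_2=0$ elsewhere. Set $Q_1(t)=\int_0^t(1-Q_2'^2)^{1/2}$. The curve $(Q_1,Q_2)$ is nonexpansive. Over a marked cell, $Q_1$ increases by $\ell-e$, where
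\[
e=\ell\big(1-\sqrt{1-\ell^2}\big)\in[0.5\,\ell^3,0.51\,\ell^3].
\]
Let $N_2=Q_2$, and let $N_1(t)$ be $t$ minus $e$ times the number of complete blocks before $t$. We regard $Q$ and $N$ as maps on $S$ that depend only on the first coordinate, with their other components equal to zero. Then $\|N-Q\|\le e\le\delta$. A query to $N$ reveals at most whether one cell is marked.

Suppose that $\epsilon\le c\ell^2/p$. Since $me\ge\ell^2/(160p)$, a small enough $c$ ensures that $\epsilon\le\ell^2/100$ and $\epsilon\le me/20$. Restrict the output $\widetilde Q$ to the first axis, and define the \emph{loss} of $[a,b]$ as $b-a-\widetilde Q_1(b)+\widetilde Q_1(a)$. Losses are additive.

If the scheme succeeds, losses are nonnegative, and their total over the blocks is at most $me+2\epsilon\le1.1\,me$. On each half of a marked cell, $\widetilde Q_2$ changes by at least $\ell^2/2-2\epsilon\ge0.48\,\ell^2$. The loss of this cell is thus at least
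\[
\ell\big(1-\sqrt{1-(0.96\,\ell)^2}\big)\ge0.46\,\ell^3\ge0.9\,e.
\]
It follows that at most $2m/9$ blocks have a loss of at least $0.9\,e$ on both of their halves.

For each block, guess that the mark lies in the left half if and only if that half has loss at least $0.9\,e$. On success, at least $7m/9$ guesses are correct. Hence, for some fixed block, the guess is correct with probability at least $\frac34\cdot\frac79=\frac7{12}$.

This guess uses two values of $\widetilde Q$, and thus at most $2p$ queries. Fix the seed and the other marks, and run the scheme with no mark in this block. It inspects at most $2p$ of the $40p$ cells. Unless the mark is among them, the actual run is identical. The guess is therefore correct with probability at most $\frac12+\frac1{20}<\frac7{12}$, a contradiction.
\end{proof}

\section{Conclusion}\label{s:6}

We have shown that any sufficiently accurate NN model of a resolvent can be replaced by an exact resolvent, with a size overhead polynomial in the dimension and in the number of bits of accuracy. The model proposed in \cite{PRTW} is thus as expressive as general polynomial-size computation on the class of resolvents. With this overhead, the best error that a black-box method can extract from an error $\delta$ has exponent $2/3$.

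The result is a statement about approximation. It assumes uniform accuracy on the cube, the exponent $C_0$ is large, and the nonexpansiveness of the resulting NN cannot be read from the norms of its layers. It remains open whether a method that inspects the weights of the given NN can avoid the exponent $3/2$.

\appendix
\section{From circuits to nonexpansive networks}\label{a:relu}

The following lemma combines bit extraction on shifted grids, as in \cite{FGHS}, with the approximate multiplication of \cite{Yar}, while keeping control of the Jacobian.

\begin{lemma}\label{l:relu}
Let $\gamma\in\,]0,1[$ and $\Lambda\ge1$, with $\Lambda,1/\gamma\le2^\poly$. Let $f\colon S\to\RR^K$ satisfy $\|f\|\le\Lambda$, $\|\nabla f\|\le1-\gamma$, and $\operatorname{Lip}(\nabla f)\le\Lambda$. Suppose that, for a sufficiently large polynomial number of bits, an NN of size $s'$ maps the bits of a point of $S$ to those of roundings of $f$ and $\nabla f$ at this point. Then there is an NN $\widetilde f$ of size $(s'+1)\poly$, nonexpansive on $\RR^K$, with $\sup_S\|\widetilde f-f\|\le\gamma$. Its additional coefficients are rational with polynomial bit length.
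\end{lemma}
\begin{proof}
Let $h$ be a small power of two. For $j\in\{0,\dots,K\}$ and $x\in S$, set
\[
d_j(x)=(K+1)\min_i\operatorname{dist}\Big(\frac{x_i}h-\frac j{K+1},\mathbb Z\Big).
\]
Repeated folds $t\mapsto\min\{t,2^k-t\}$ compute $d_j$ with size $O(K\log(1/h))$. Each coordinate forces $d_j(x)<1/2$ for at most one $j$, so some $j$ has $d_j(x)\ge1/2$. Let $b_j$ be $4d_j-1$ clipped to $[0,1]$, and set
\[
w_j=\min\Big\{1,\sum_{i\le j}b_i\Big\}-\min\Big\{1,\sum_{i<j}b_i\Big\}.
\]
These weights are nonnegative, sum to one, and are $CK^2/h$-Lipschitzian. The support of $w_j$ lies in $\{d_j\ge1/4\}$.

On the relatively open set $\{d_j>1/8\}$, ramps of slope $O(K/h)$ extract exactly the bits of the index of the cube of the $j$th grid that contains $x$. From this index, one copy of the given NN and polynomially many further gates compute the bits of a rounded first-order Taylor polynomial of $f$, based at a point of $S$ in this cube. The product of a bit $u$ and of $x_i\in[0,1]$ is $\max\{x_i+u-1,0\}$. We thus obtain an NN $a_j$ that is locally affine on $\{d_j>1/8\}$ and satisfies there
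\[
\|a_j-f\|\le CK\Lambda h^2,\qquad\|\nabla a_j-\nabla f\|\le CK\Lambda h.
\]

By \cite[Proposition 2]{Yar} and rescaling, an NN $\operatorname{sq}$ of size $O(\log(\Lambda/h))$ computes the piecewise linear interpolant of $t^2$ with mesh $h^2$ on an interval containing $[-2\Lambda,2\Lambda]$. On this interval, $\operatorname{sq}(t)-t^2$ is bounded by $h^2$ and is $h^2$-Lipschitzian. Set
\[
\pi(u,t)=\operatorname{sq}\Big(\frac{t+u}2\Big)-\operatorname{sq}\Big(\frac{t-u}2\Big),\qquad g=\sum_{j=0}^K\pi(w_j,a_j),
\]
where $\pi$ acts componentwise. Since $\pi(0,t)=0$ for every $t\in\RR$, the $j$th term vanishes outside the support of $w_j$, whatever the value of $a_j$. On that support, it differs from $w_ja_j$ by a function whose values and Jacobian are $O(K^3h)$. Using $\sum_j\nabla w_j=0$, we get, almost everywhere on $S$,
\[
\nabla g-\nabla f=\sum_jw_j(\nabla a_j-\nabla f)+\sum_j(a_j-f)\nabla w_j+O(K^4h)=O(K^4\Lambda h).
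\]
The same bound holds for $g-f$. Choose $h$ of order $c\gamma/(K^4\Lambda)$, so that both are at most $\gamma$. Then $g$ is nonexpansive on the convex set $S$. The projection onto $S$ is a nonexpansive NN of size $O(K)$, and $\widetilde f=g\circ\proj_S$ has the stated properties.
\end{proof}

\end{document}
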